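# A Max–Min Formula for Robust Multiclass Wait Times Under One-Sided Service Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case wait of a customer in a multiclass, multiserver, first-come, first-served queue with uncertain populations, customer order, and service times. Bandi, Trichakis, and Vayanos (2019) compute this wait with a mixed-integer program that grows with the number of customers. For the last class of a hierarchical system, they also approximate it within $2\chi$, where $\chi$ is the largest worst-case time to a first service completion. Under their service time sets, which bound cumulative service times from above only, we prove a max–min formula for every eligibility structure and every class. When the population set consists of laminar bounds and one further inequality, the exact value follows from polynomially many minimum-cost flow computations. Their kidney allocation model has a closed-form solution. For population polytopes closed under rounding down, we obtain additive error $\rho\chi$, where $\rho$ depends only on the eligibility structure and the class, and equals one in their hierarchical setting. No polynomial-time algorithm can guarantee a shorter interval unless P = NP. For arbitrary polytopes of service times the formula can fail, and approximation within a factor below $6/5$ is NP-hard even with known populations. For that case we give an exact program with a number of binary variables logarithmic in the population.

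**Keywords:** queuing theory • robust optimization • network flows • computational complexity

## 1. Introduction

This paper concerns the wait of an applicant for a scarce resource that comes in several types and is allocated first-come, first-served (FCFS). A kidney transplant candidate, for instance, knows roughly how many patients are ahead of her. She does not know which organs they would accept, or when organs will arrive.

Bandi, Trichakis, and Vayanos (2019), henceforth BTV, model this situation as a multiclass, multiserver (MCMS) queue whose unknown quantities range over uncertainty sets. The *robust wait time* $W_i$ is the longest that class $i$ can take to clear. Their Theorem 1 expresses $W_i$ as a mixed-integer program (MIP) with binary variables for each individual service. Their Theorem 3 gives a convex approximation with additive error $2\chi$, but only for the last class of a hierarchical system.

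The obstacle in other cases is that slow service need not be the worst case. A server that finishes early can take a customer who would have gone elsewhere, and so delay the customer of interest. We show that under BTV's service time sets this effect can be pushed to an extreme. In a worst case, the servers eligible for class $i$ take all the customers they need before any other server acts, and then stall. The dynamics reduce to a transportation problem.

This leads to three groups of results.

1. *Exact values.* Under BTV's service time sets, $W_i$ obeys a max–min formula for every system and class (Theorem 1). It is computable in polynomial time if the population set has laminar bounds and one further inequality, or if the number of classes is fixed (Theorem 2). The first case includes the population sets of BTV's experiments and case study.

2. *Optimal approximation.* Under the same service time sets, and for population polytopes closed under rounding down, linear programming locates $W_i$ in an interval of length $\rho\chi$. This is optimal for every $\rho$ unless P = NP (Theorem 3). In the setting of BTV's guarantee, $\rho=1$, so the error is halved. We also find the sharp worst-case error of the convex relaxation (Theorem 4).

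3. *Other service time sets.* BTV's MIP remains valid for arbitrary polytopes of service times. We characterize the systems in which our formula does too (Theorem 5). For all systems, we reduce the number of binary variables from linear to logarithmic in the population (Theorem 6). In this generality the problem is hard to approximate even with known populations (Theorem 7).

### 1.1. Literature Review

**1.1.1. Robust Queuing Theory.** Bertsimas et al. (2011) and Bandi et al. (2015) analyze queues through uncertainty sets derived from limit laws. Whitt and You (2018) and You (2026) develop the approach for single-server queues. Rahmattalabi et al. (2022) use MCMS models to design allocation policies in steady state. The closest work to ours is BTV, and we know of no later improvement of their formulations or guarantee. We use three of their ideas: ranking customers in their intended order of service (their Proposition 3), the harm done by fast service (their Example 1), and counting customers per server. Their Proposition 5 is essentially our Theorem 1(iii) for the last class of a hierarchical system.

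**1.1.2. Matchings and Flows.** Hall-type conditions govern the stability of stochastic FCFS systems (Adan and Weiss 2014). They also determine whether an object can be left unassigned by a serial dictatorship (Asinowski et al. 2016, Theorem 4; see also Saban and Sethuraman 2015), which is a static analogue of our question. We rely on the supply–demand theorem of Gale (1957). For known populations, the problem we arrive at is a maximin sharing problem of the kind introduced by Brown (1979).

**1.1.3. Integer Programming.** We use Lenstra's (1983) algorithm and the hardness theorem of Dinur et al. (2005). Encoding a disjunction with logarithmically many binary variables is a standard device; see Vielma and Nemhauser (2011).

### 1.2. Notation

We write $[K]=\{1,\dots,K\}$ and $v(A)=\sum_{k\in A}v_k$. The symbols $\mathcal I(\cdot)$, $\mathrm e$, and $\mathrm e_k$ stand for the indicator function, the all-ones vector, and the $k$th unit vector. The set $\mathbb N$ contains zero.

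## 2. Model

We work in BTV's model. There are $M$ servers and $K$ classes. Class $k$ can be served by a nonempty set $\mathbb S(k)$ of servers, and server $j$ is eligible for a nonempty set $\mathbb Q(j)$ of classes. For a set $J$ of servers, let $\mathbb Q(J)=\bigcup_{j\in J}\mathbb Q(j)$. The system is *hierarchical* if $M=K$ and $\mathbb Q(j)=\{j,\dots,K\}$.

At time zero, $n_k$ customers of class $k$ are waiting, and a permutation $\sigma$ ranks all customers by priority. Later arrivals cannot delay them and are ignored. Server $j$ has service times $x_j^1,x_j^2,\dots$, and its $\ell$th *completion* occurs at time $c_j^\ell=x_j^1+\dots+x_j^\ell$. We set $c_j^0=0$. At each completion, the server takes the highest-priority waiting customer for whom it is eligible, if there is one.

A *scenario* consists of $n$, $\sigma$, $x$, and an order for processing simultaneous completions that respects each server's own sequence. We fix a class $i$ throughout. Its *clearing time* is the time at which its last customer is taken.

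## 3. Robust Wait Times in Multiclass Multiserver Systems

### 3.1. Model of Uncertainty

The populations are the integer points of a polytope $\mathbb P\subset\mathbb R_+^K$. Let $\mathbb P_i=\{n\in\mathbb P:n_i\ge1\}$, and assume that this set contains an integer point. Fix an integer $\bar\ell\ge2$ with $\mathrm e^\top n\le\bar\ell$ on $\mathbb P$. Only the first $\bar\ell$ completions of each server can matter.

The robust wait time $W_i$ is the supremum of the clearing time over scenarios with $n\in\mathbb P_i\cap\mathbb N^K$ and $x_j\in\mathbb X_j$ for all $j$. The order $\sigma$ is unrestricted. Until Section 6, the sets $\mathbb X_j$ are those of BTV's Assumption 1.

**Assumption 1.** *For each server $j$,*
$$
\mathbb X_j=\{x_j\in\mathbb R_+^{\bar\ell}:\ c_j^\ell\le g_j(\ell),\ \ell\in[\bar\ell]\},\qquad g_j(s)=\frac{s}{\mu_j}+\Gamma_j s^{1/\alpha_j},
$$
*where $\mu_j>0$, $\Gamma_j\ge0$, and $\alpha_j\in(1,2]$.*

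Let $\chi=\max_j g_j(1)$. Each $g_j$ is increasing and concave with $g_j(0)=0$, so
$$
g_j(s+1)\le g_j(s)+\chi\qquad\text{for all }s\ge0. \tag{1}
$$

### 3.2. Solution Methodology

Every server $j\in\mathbb S(i)$ has at least
$$
d_j(t)=|\{\ell\in[\bar\ell]:g_j(\ell)<t\}|
$$
completions before time $t$. If an $i$-customer is to wait until $t$, each of them must take someone else.

Accordingly, say that $n\in\mathbb P_i$ *covers* $m\in\mathbb R_+^{\mathbb S(i)}$ if there is $y\ge0$ with
$$
\sum_{k\in\mathbb Q(j)}y_{kj}=m_j\quad(j\in\mathbb S(i)),\qquad
\sum_{j\in\mathbb S(i)\cap\mathbb S(k)}y_{kj}\le n_k-\mathcal I(k=i)\quad(k\in[K]). \tag{2}
$$
By the supply–demand theorem (Gale 1957), this holds if and only if
$$
m(J)\le n(\mathbb Q(J))-1\qquad\text{for all nonempty }J\subseteq\mathbb S(i), \tag{3}
$$
and $y$ can be taken integer when $m$ and $n$ are.

The next lemma turns an assignment into a priority order. Fix the populations, service times, processing order, and an $i$-customer $\nu$. Let $\mathbb T$ be the set of completions before some given time. A *plan* assigns distinct eligible customers other than $\nu$ to some of the completions in $\mathbb T$.

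**Lemma 1.** *Suppose that the server of each unplanned completion in $\mathbb T$ is eligible neither for $\nu$ nor for any customer planned for a later completion. Then, under some priority order, $\nu$ is still waiting after all completions in $\mathbb T$.*

For a nonempty set $J$ of servers, let $\tau_J(r)$ be the $r$th smallest of the numbers $g_j(\ell)$, $j\in J$, $\ell\in[\bar\ell]$, counted with multiplicity.

**Theorem 1.** *Under Assumption 1, the following hold for every MCMS system and class $i$.*

(i) *$W_i\ge t$ if and only if some integer $n\in\mathbb P_i$ covers $d(t)$.*

(ii) *The robust wait time is*
$$
W_i=\max_{n\in\mathbb P_i\cap\mathbb N^K}\ \min_{\emptyset\ne J\subseteq\mathbb S(i)}\ \tau_J\big(n(\mathbb Q(J))\big). \tag{4}
$$

(iii) *$W_i$ is the optimal value of the mixed-integer convex program*
$$
\begin{aligned}
\text{maximize}\quad&w\\
\text{subject to}\quad&w\le g_j(m_j+1),\quad j\in\mathbb S(i);\\
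&(2),\quad y\ge0,\quad n\in\mathbb P_i;\\
&m,\ n\ \text{integer}.
\end{aligned} \tag{5}
$$

The term $\tau_J(n(\mathbb Q(J)))$ is the time that the servers in $J$, at their slowest and without help, need to exhaust all the classes they can serve when these are pooled. Each such term bounds the wait, and the theorem says that the smallest is attained. Servers outside $\mathbb S(i)$ play no role. Program (5) has at most $K+M$ integer variables, whatever the population.

The worst case constructed in the proof has strictly positive service times and works under any rule for simultaneous completions. Proofs are collected in the appendix.

**Example 1.** BTV's Example 1 is a hierarchical system with $K=2$, $n=(1,1)$, and $g_1(s)=1.25s+\sqrt s$. The slowest service times clear class 1 at time $2.25$. Formula (4) gives $W_1=g_1(2)=2.5+\sqrt2$, which is the value BTV reach by shortening a service.

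### 3.3. Computation

In statements about running time, $\mathbb P$ is given by rational inequalities, numbers are written in binary, and comparing two values $g_j(\ell)$ and $g_{j'}(\ell')$ counts as one operation. For rational parameters and $\alpha_j=2$, such a comparison takes polynomially many bit operations, by squaring.

A family of sets is *laminar* if any two members are nested or disjoint. We call $\mathbb P$ *laminar with one budget* if
$$
\mathbb P=\{n\in\mathbb R_+^K:\ \underline b_A\le n(A)\le\bar b_A\ \ (A\in\mathbb L),\quad a^\top n\le\beta\},
$$
where $\mathbb L$ is a laminar family of subsets of $[K]$, the bounds $\underline b_A,\bar b_A$ are integers, and $a$ has arbitrary signs. Fractional bounds can be rounded inward without changing $W_i$. Known populations, BTV's experimental set (B.1), and their kidney set (5) are all of this form.

**Theorem 2.** *Let Assumption 1 hold.*

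(i) *If $\mathbb P$ is laminar with one budget, then $W_i$ can be computed in polynomial time, by solving $O(M\log\bar\ell)$ minimum-cost flow problems with $O(K+M)$ nodes.*

(ii) *For each fixed $K$, $W_i$ can be computed in polynomial time for every polytope $\mathbb P$.*

BTV's NP-hardness reduction has $K=2$, but it generates the populations through auxiliary binary variables rather than inequalities in $\mathbb R^2$. It therefore does not conflict with (ii).

Part (i) does not extend to two budgets unless P = NP. Take a Partition instance with positive integers $a_1,\dots,a_r$ summing to $2B$. Use one server with $g(s)=s$ and classes $0,1,\dots,r,i$. Impose $n_i=1$, $0\le n_k\le1$ for $k\ne i$, and $\sum_{k=1}^r a_kn_k=Bn_0$. Then $W_i>1$ exactly when a partition exists.

## 4. Wait Time Approximation

We now consider a wider class of population sets.

**Assumption 2.** *If $n\in\mathbb P$, then $\lfloor n\rfloor\in\mathbb P$.*

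Every down-closed polytope in $\mathbb R_+^K$ has this property. BTV use it in the last step of the proof of their Theorem 3, although they do not list it as a hypothesis. Some such condition is needed. Take a hierarchical system with $K=2$ and $g_j(s)=s$, and let $\mathbb P$ be the segment from $(0,1)$ to $(1/2,2N+1)$, where $N$ is a positive integer. Then $W_2=1$, while their relaxation and both of ours have value at least $N+1$.

### 4.1. An Optimal Guarantee

Keep the integer demands $d(t)$, but allow fractional populations:
$$
\bar W_i=\max\{t:\ \text{some }n\in\mathbb P_i\text{ covers }d(t)\}.
$$

Call a nonempty $J\subseteq\mathbb S(i)$ *closed* if it contains every $j\in\mathbb S(i)$ with $\mathbb Q(j)\subseteq\mathbb Q(J)$. Adding all such servers to a set $J$ leaves $\mathbb Q(J)$ unchanged, so (3) need only be checked on closed sets. The *width* $\rho$ is the least integer such that
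$$
|\mathbb Q(J)|\le\rho|J|\qquad\text{for every closed }J.
$$
Always $\rho\le\max_j|\mathbb Q(j)|$. In a hierarchical system the closed sets are $\{j,\dots,i\}$, and $\rho=K-i+1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

(i) *$\bar W_i$ can be computed by solving $O(M\log\bar\ell)$ linear programs of polynomial size, and*
$$
W_i\le\bar W_i\le W_i+\rho\chi.
$$

(ii) *For all fixed integers $\rho,L\ge1$, it is NP-hard to distinguish $W_i\le L\chi$ from $W_i\ge(L+\rho)\chi$ in systems of width $\rho$. For $\rho=1$, this holds for hierarchical systems with $i=K$.*

Thus, unless P = NP, $\rho\chi$ is the shortest length of an interval containing $W_i$ that a polynomial-time algorithm can guarantee. For the last class of a hierarchical system, the optimal length is $\chi$, half of BTV's bound.

### 4.2. A Single Convex Program

Let $\hat W_i$ be the optimal value of (5) without its integrality constraints. For rational $\alpha_j$, this is a second-order cone program.

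**Theorem 4.** *Under Assumption 1, $W_i\le\bar W_i\le\hat W_i\le\bar W_i+\chi$. Moreover:*

(i) *if $\mathbb P$ is laminar with one budget, then $\hat W_i\le W_i+\chi$;*

(ii) *under Assumption 2, $\hat W_i\le W_i+(\rho+1)\chi$.*

*For no value of $\rho$ can the constant in (i) or (ii) be lowered.*

For a hierarchical system with $i=K$, this relaxation is BTV's program (4) with their server counts required to be at least one. Our examples therefore show that $2\chi$ is sharp for their program under Assumption 2. The gain in Theorem 3 could not have come from a finer analysis of it.

## 5. Patient Wait Times in Kidney Allocation

BTV model a kidney waitlist as a hierarchical system. Server $j$ supplies organs of quality $j$, and a patient of class $k$ accepts quality $k$ or better. For a patient of class $i$, their population set is
$$
\mathbb P=\Big\{n\in\mathbb R_+^K:\ \sum_{k=1}^K kn_k-i\le\beta\Big\}, \tag{6}
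$$
where $\beta\ge0$ is calibrated from her rank. They estimate $W_K$ through their convex approximation. Theorem 1 gives the exact value for every quality threshold.

**Corollary 1.** *For a hierarchical system with population set (6), under Assumption 1,*
$$
W_i=\max\Big\{t:\ \sum_{j=1}^i j\,d_j(t)\le\beta\Big\}.
$$
*Equivalently, list each number $g_j(\ell)$, $j\le i$, $\ell\in[\bar\ell]$, exactly $j$ times. Then $W_i$ is the $(\lfloor\beta\rfloor+1)$th smallest entry.*

## 6. General Service Time Sets

The worst case in Theorem 1 uses very short service times, which a modeler may wish to exclude. We now drop Assumptions 1 and 2 and let each $\mathbb X_j\subset\mathbb R_+^{\bar\ell}$ be any nonempty polytope. Set
$$
g_j(\ell)=\max\{c_j^\ell:x_j\in\mathbb X_j\},\qquad \ell\in[\bar\ell],
$$
and define $d$ and $\tau_J$ as before.

### 6.1. Validity of the Formula

**Theorem 5.** *The right side of (4) is always an upper bound on $W_i$. For a given eligibility structure and class $i$, it equals $W_i$ for all choices of $\mathbb P$ and $\mathbb X_1,\dots,\mathbb X_M$ if and only if no server outside $\mathbb S(i)$ is eligible for a class in $\mathbb Q(\mathbb S(i))$. In that case, the conclusions of Theorem 2 also hold.*

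The condition is met by any customer who accepts every server, including the last class of a hierarchical system.

### 6.2. A Compact Formulation

In other systems, the times at which classes empty matter. Fewer than $K$ classes can empty before class $i$, so it suffices to count services in $K$ phases.

Let $t_p$ be the end of phase $p$, and let $z_{kp}$ indicate that class $k$ may be used in that phase. Let $y_{kjp}$ count the $k$-customers taken by server $j$ in phase $p$. With $\bar\zeta=\max_jg_j(\bar\ell)$, consider the following program, where indices range over all phases and all eligible pairs:
$$
\begin{aligned}
\text{maximize}\quad&t_K\\
\text{subject to}\quad&m_{jp}=\sum_{q\le p}\ \sum_{k\in\mathbb Q(j)}y_{kjq}; &&\text{(7a)}\\
&\sum_{p}\ \sum_{j\in\mathbb S(k)}y_{kjp}\le n_k-\mathcal I(k=i); &&\text{(7b)}\\
&0\le y_{kjp}\le\bar\ell z_{kp}; &&\text{(7c)}\\
&c_j^{m_{jp}}\le t_p\le c_j^{m_{jp}+1}+\bar\zeta(1-z_{kp}); &&\text{(7d)}\\
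&0\le t_1\le\dots\le t_K\le\bar\zeta,\quad z_{iK}=1; &&\text{(7e)}\\
&x_j\in\mathbb X_j,\quad n\in\mathbb P_i,\quad m,n\text{ integer},\quad z\text{ binary}. &&\text{(7f)}
\end{aligned}
$$
Constraints (7a)–(7c) give $0\le m_{jp}\le\bar\ell-1$, so the superscripts in (7d) are in range.

**Theorem 6.** *For every MCMS system and all nonempty polytopes $\mathbb X_j\subset\mathbb R_+^{\bar\ell}$, the optimal value of (7) is $W_i$. Furthermore:*

(i) *Program (7) can be written as a linear MIP whose only discrete variables are $n$ and $K^2+KM\lceil\log_2\bar\ell\rceil$ binary variables.*

(ii) *Suppose that $\mathbb X_j=\{x_j\ge0:h_j(\ell)\le c_j^\ell\le g_j(\ell),\ \ell\in[\bar\ell]\}$, with $g_j$ as in Assumption 1 and $h_j(s)=s/\mu_j-\Gamma_js^{1/\alpha_j}$. Then $x$ can be eliminated and (7d) replaced by the convex constraints*
$$
h_j(m_{jp})\le t_p\le g_j(m_{jp}+1)+\bar\zeta(1-z_{kp}). \tag{8}
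$$

BTV's MIP has two binary variables for each eligible pair and each possible completion, up to $2KM\bar\ell$ in total. In (i), the numbers of constraints and continuous variables still grow with $\bar\ell$. For the two-sided sets in (ii), they do not.

### 6.3. Hardness

**Theorem 7.** *Suppose that $\mathbb X_j=\{\mathrm e\}$ for all $j$, or that $\mathbb X_j=[0,1]^{\bar\ell}$ for all $j$. Approximating $W_i$ within any constant factor below $6/5$ is NP-hard, even when the populations are known and polynomially bounded.*

Hence Theorem 2 does not extend to all service time sets unless P = NP. The second case is the variant in BTV's Appendix A.2 with $\mu_j=1$ and $\Gamma_j=0$. That variant bounds the sum of every subset of the service times, not only the initial sums.

## 7. Conclusions

When cumulative service times are bounded only from above, the robust wait time of any class in any FCFS system is determined by a transportation problem. This yields exact polynomial-time algorithms for the population sets used by BTV, and an optimal additive guarantee for population sets closed under rounding down. For other service time sets, the formula can fail only through servers that compete for customers but cannot serve the class of interest. We have not determined the best approximation factor in that case, and we have not treated class priorities with future arrivals.

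## Appendix. Proofs

We repeatedly use the following consequence of (3) with $J=\{j\}$:
$$
\text{if some }n\in\mathbb P_i\text{ covers }d(t),\text{ then }d_j(t)<\bar\ell\text{ and }g_j(d_j(t)+1)\ge t\text{ for all }j\in\mathbb S(i). \tag{A.1}
$$
Also by (3), a population that covers $m$ covers every $m'$ with $0\le m'\le m$.

**Proof of Lemma 1.** Rank the planned customers first, in the processing order of their completions, and rank the others arbitrarily after them. We argue by induction along $\mathbb T$ that $\nu$ is waiting, and that the planned customers still waiting are exactly those whose completions have not been processed.

At a planned completion, the assigned customer has the highest priority of all who are waiting, and is taken. At an unplanned completion, the server can take neither $\nu$ nor a waiting planned customer. Both steps preserve the claim. □

**Proof of Theorem 1.** Fix an integer $n\in\mathbb P_i$. We show that some scenario with population $n$ has clearing time at least $t$ if and only if $n$ covers $d(t)$.

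*Step 1: Necessity.* In such a scenario, let $\nu$ be the last $i$-customer taken. Each $j\in\mathbb S(i)$ has at least $d_j(t)$ completions strictly before $t$. At each of them $\nu$ is waiting and is not taken, so another customer is taken. For nonempty $J\subseteq\mathbb S(i)$, the customers taken by servers in $J$ are distinct and belong to classes in $\mathbb Q(J)$, as does $\nu$. This gives (3) for $m=d(t)$.

*Step 2: Sufficiency.* Let $y$ be an integer solution of (2) for $m=d(t)$, fix an $i$-customer $\nu$, and put $\delta=\min_{j\in[M]}g_j(1)>0$. Place the first $d_j(t)$ completions of each $j\in\mathbb S(i)$ in $(0,\delta)$, at times that are all distinct and increase with $\ell$. For every other completion of every server, set $c_j^\ell=g_j(\ell)\ge\delta$. The resulting service times are positive and lie in $\mathbb X_j$.

Let $\mathbb T$ consist of the completions before $\delta$. The vector $y$ defines a plan for all of them. By Lemma 1, some priority order leaves $\nu$ waiting after $\mathbb T$. The next completion of each $j\in\mathbb S(i)$ occurs at $g_j(d_j(t)+1)$, which is at least $t$ by (A.1). Thus $\nu$ waits until at least $t$.

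*Step 3: The three statements.* We have $\tau_J(r)\ge t$ if and only if $\sum_{j\in J}d_j(t)\le r-1$. By (3) and Steps 1 and 2, the largest clearing time for population $n$ is attained and equals $\min_J\tau_J(n(\mathbb Q(J)))$. There are finitely many populations, so (i) and (ii) follow.

If $(w,m,n,y)$ is feasible in (5), then $d(w)\le m$. Hence $n$ covers $d(w)$, and $w\le W_i$. Conversely, (i) and (A.1) show that $w=W_i$ and $m=d(W_i)$ extend to a feasible solution. □

**Proof of Theorem 2.** By (4), $W_i=g_j(\ell)$ for some $j\in\mathbb S(i)$ and $\ell\in[\bar\ell]$. For each $j$, bisection finds the largest $\ell$, if any, for which $t=g_j(\ell)$ passes the test in Theorem 1(i). The largest value found is $W_i$. This takes $O(M\log\bar\ell)$ tests, and each vector $d(t)$ is itself found by bisection. It remains to implement the test.

(i) Add $[K]$ and all singletons to $\mathbb L$ if they are absent, with bounds $0$ and $\bar\ell$. The family is now a tree under inclusion, with $O(K)$ nodes. Add a node for each $j\in\mathbb S(i)$ and one further node $o$. Introduce these arcs:

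- an arc into each $A\in\mathbb L$ from its parent, or from $o$ if $A=[K]$, with bounds $\underline b_A$ and $\bar b_A$;
- an uncapacitated arc from $\{k\}$ to each $j\in\mathbb S(i)\cap\mathbb S(k)$;
- an uncapacitated arc from $\{k\}$ to $o$, with lower bound $\mathcal I(k=i)$;
- an arc from each $j$ to $o$, with both bounds equal to $d_j(t)$.

The arc into $\{k\}$ has cost $a_k$, and its flow represents $n_k$. All other costs are zero.

Feasible circulations correspond to pairs $(n,y)$ that satisfy the laminar bounds and (2) with $m=d(t)$. The cost of a circulation is $a^\top n$. Hence some $n\in\mathbb P_i$ covers $d(t)$ exactly when there is a circulation of cost at most $\beta$. The arc bounds are integers, so a feasible instance has an integer optimum, which can be found in polynomial time (Ahuja et al. 1993). This implements the test. It also shows that
$$
\bar W_i=W_i\quad\text{whenever }\mathbb P\text{ is laminar with one budget.} \tag{A.2}
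$$

(ii) The test asks whether (2), $y\ge0$, and $n\in\mathbb P_i$ have a solution with $m=d(t)$ and $n$ integer. This is a mixed-integer linear feasibility problem with $K$ integer variables. Such problems are solvable in polynomial time when the number of integer variables is fixed (Lenstra 1983). □

**Proof of Theorem 3.** (i) The function $d$ is a nondecreasing, left-continuous step function, and by (A.1) it is not covered for large $t$. So the maximum defining $\bar W_i$ is attained at one of the numbers $g_j(\ell)$. The bisection above finds it, and each test is now a linear program. Theorem 1(i) gives $W_i\le\bar W_i$.

Let $t=\bar W_i$, let $n\in\mathbb P_i$ cover $d(t)$, and put $t'=t-\rho\chi$. We must show $W_i\ge t'$, and may assume $t'>0$. Then $g_j(d_j(t'))<t'$ for each $j\in\mathbb S(i)$, including when $d_j(t')=0$. By (1) and (A.1),
$$
g_j(d_j(t')+\rho)<t'+\rho\chi=t\le g_j(d_j(t)+1).
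$$
The arguments are integers, so $d_j(t')\le d_j(t)-\rho$. For every closed $J$, it follows that
$$
\sum_{j\in J}d_j(t')\le n(\mathbb Q(J))-1-\rho|J|\le n(\mathbb Q(J))-|\mathbb Q(J)|-1\le\lfloor n\rfloor(\mathbb Q(J))-1.
$$
By Assumption 2, $\lfloor n\rfloor\in\mathbb P_i$. It covers $d(t')$, and so $W_i\ge t'$.

(ii) Define a *block system* as follows. There are $K=\rho M$ classes, divided into $M$ consecutive blocks of size $\rho$. Server $j$ is eligible for blocks $j,\dots,M$. Take $i=K$ and $g_j(s)=s$, so that $\chi=1$.

The closed sets are $\{j,\dots,M\}$, so the width is $\rho$. For $\rho=1$ the system is hierarchical. By Theorem 1, $W_K$ is an integer, and for $u\in\mathbb N$,
$$
W_K\ge u+1\iff
\begin{array}{l}\text{some integer }n\in\mathbb P_K\text{ has at least }us+1\text{ customers}\\ \text{in the last }s\text{ blocks, for every }s\in[M].\end{array} \tag{A.3}
$$

A set of vertices in a hypergraph is *independent* if it contains no edge. We use the following consequence of Dinur et al. (2005; see Lemmas 4.2 and 4.3 of the arXiv version, and the remark on removing weights in its introduction). For each $\epsilon>0$, there is an $r$ for which it is NP-hard to distinguish these two cases for an $r$-uniform hypergraph on $N$ vertices:

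- some independent set has at least $(1-\epsilon)N$ vertices;
- every independent set has at most $\epsilon N$ vertices.

Take $\epsilon=1/(4\rho)$ and $M=\lfloor N/\rho\rfloor+1$. Then $N<K\le N+\rho$ and $\epsilon N<M/4$. We may assume $M\ge4\rho$, since smaller instances have bounded size. Identify the vertices with classes $1,\dots,N$. Define $\mathbb P\subset\mathbb R_+^K$ by
$$
\begin{gathered}
n_k\le1\ \ (k\le N),\qquad n(E)\le|E|-1\ \ \text{for each edge }E,\\
n_k=0\ \ (N<k<K),\qquad n_K\le(L-1)M+\lfloor M/2\rfloor+1.
\end{gathered}
$$
This polytope is down-closed. On the first $N$ coordinates, its integer points are the indicators of independent sets.

In the first case, take the large independent set and the largest $n_K$. At most $\epsilon N+\rho\le M/2$ classes lie outside the set. So the last $s$ blocks hold at least
$$
\rho s-\lfloor M/2\rfloor+n_K=\rho s+(L-1)M+1\ge(\rho+L-1)s+1
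$$
customers, and (A.3) gives $W_K\ge L+\rho$.

In the second case, every integer population has at most $M/4+(L-1)M+M/2+1<LM+1$ customers. Then (A.3) with $u=L$ and $s=M$ gives $W_K\le L$. □

**Proof of Theorem 4.** Theorem 1(i) gives $W_i\le\bar W_i$. By (A.1), $w=\bar W_i$ and $m=d(\bar W_i)$ extend to a feasible solution of the relaxation, so $\bar W_i\le\hat W_i$.

Now let $(w,m,n,y)$ be feasible in the relaxation. By (1), $g_j(m_j)\ge w-\chi$, so $d_j(w-\chi)\le m_j$. Thus $n$ covers $d(w-\chi)$, and $w\le\bar W_i+\chi$. Parts (i) and (ii) follow from (A.2) and Theorem 3(i).

For sharpness, use the block system with $M\ge2$. If $\mathbb P=\{M\mathrm e_K\}$, then $W_K=1$ by (A.3). The demands $m_j=1-1/M$ are covered, so $\hat W_K\ge2-1/M$.

If instead $\mathbb P=[0,1-\epsilon]^{K-1}\times[0,M]$ with $0<\epsilon<1$, then again $W_K=1$. At the top corner of this box, the last $s$ blocks have total population at least $\rho s(1-\epsilon)+M-1$. By (3), the corner covers the demands $m_j=\rho(1-\epsilon)+1-2/M$. Hence
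$$
\hat W_K-W_K\ge\rho(1-\epsilon)+1-2/M.
$$
Let $M\to\infty$ and $\epsilon\to0$. □

**Proof of Corollary 1.** Suppose that $n\in\mathbb P_i$ covers $d(t)$ through $y$. Server $j$ takes only classes $k\ge j$, so
$$
\beta\ge\sum_k kn_k-i\ge\sum_{j\le i}\sum_{k\ge j}ky_{kj}\ge\sum_{j\le i}j\,d_j(t).
$$
Conversely, if the last sum is at most $\beta$, then $n=\mathrm e_i+\sum_{j\le i}d_j(t)\mathrm e_j$ is an integer point of $\mathbb P_i$ that covers $d(t)$. The first statement follows from Theorem 1(i). The second follows because $\sum_{j\le i}j\,d_j(t)$ counts the entries of the list that are below $t$. □

**Proof of Theorem 5.** Step 1 in the proof of Theorem 1 uses only $c_j^\ell\le g_j(\ell)$. This gives the upper bound.

Suppose that the eligibility condition holds and that an integer $n\in\mathbb P_i$ covers $d(t)$. For each $j\in\mathbb S(i)$, choose $x_j\in\mathbb X_j$ to maximize $c_j^{d_j(t)+1}$. Choose the other service times arbitrarily. By (A.1), server $j\in\mathbb S(i)$ has at most $d_j(t)$ completions before $t$, and an integer solution of (2) provides a plan for all of them.

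The unplanned completions before $t$ belong to servers outside $\mathbb S(i)$. These are eligible neither for class $i$ nor for any planned customer. Lemma 1 gives $W_i\ge t$. Thus parts (i) and (ii) of Theorem 1 hold. The proof of Theorem 2 uses only these parts and the monotonicity of $g_j$.

Conversely, suppose that $j\in\mathbb S(i)$ and $j'\notin\mathbb S(i)$ share a class $k$, necessarily different from $i$. Take $\mathbb P=\{\mathrm e_i+\mathrm e_k\}$ and $\bar\ell=2$. Fix the completion times at $(1,3)$ for $j'$, at $(2,3)$ for $j$, and at $(3,4)$ for all other servers. Server $j'$ takes the $k$-customer at time 1, so $W_i=2$. But $d(3)=\mathrm e_j$ is covered, so the right side of (4) is at least 3. □

**Proof of Theorem 6.** *Step 1: From a scenario to a solution.* Let the clearing time be $w$. List the completions processed before the one that takes the last $i$-customer. Cut the list after each completion that empties a class. There are at most $K-1$ cuts, so we obtain $K$ phases after appending empty ones if necessary.

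If phase $p$ ends in a cut, let $t_p$ be the time of its last completion. Otherwise let $t_p=w$. In particular, $t_K=w$. Set $z_{kp}=1$ exactly when class $k$ is nonempty as phase $p$ begins, and let $y$ and $m$ record the customers actually taken. All constraints except (7d) are immediate.

Server $j$ has at least $m_{jp}$ completions in the first $p$ phases, which gives the left inequality in (7d). The right inequality is trivial if $z_{kp}=0$. If $z_{kp}=1$ and $k\in\mathbb Q(j)$, then class $k$ is nonempty just before every completion in these phases. So each of those completions of $j$ takes a customer, and there are exactly $m_{jp}$ of them. The next one is processed after phase $p$, at a time no earlier than $t_p$.

*Step 2: From a solution to a scenario.* With $m$, $n$, and $z$ fixed, (7a)–(7c) form a capacitated transportation problem with integer data. So we may take $y$ integer.

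Put $m_{j0}=0$. Give completion $\ell$ of server $j$ the *label* $p$ if $m_{j,p-1}<\ell\le m_{jp}$, and the label $K+1$ if $\ell>m_{jK}$. Process simultaneous completions by increasing label, and then by increasing $\ell$. Fix an $i$-customer $\nu$. Following $y$, assign distinct customers other than $\nu$ to the completions with labels at most $K$.

Let $\theta$ be a completion with label $p\le K$ that is assigned a customer of class $k$. Then $z_{kp}=1$. Let $\theta'$ be a completion with label $K+1$ of a server $j\in\mathbb S(k)$. By (7d),
$$
\text{time of }\theta\ \le\ t_p\ \le\ c_j^{m_{jp}+1}\ \le\ \text{time of }\theta'.
$$
Since $\theta$ has the smaller label, it is processed first. Also, $z_{iK}=1$ implies that no server in $\mathbb S(i)$ has a completion with label $K+1$ before $t_K$. Lemma 1 therefore applies to the completions before $t_K$, and $W_i\ge t_K$.

*Step 3: Part (i).* Write $m_{jp}$ in binary, using $\lceil\log_2\bar\ell\rceil$ binary variables. For $\ell=0,\dots,\bar\ell-1$, let $H_{jp}^\ell$ be the Hamming distance between these variables and the binary digits of $\ell$. It is an affine function of the variables. Replace (7d) by
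$$
c_j^\ell-\bar\zeta H_{jp}^\ell\le t_p\le c_j^{\ell+1}+\bar\zeta(1-z_{kp}+H_{jp}^\ell),\qquad \ell=0,\dots,\bar\ell-1.
$$
For $\ell=m_{jp}$ this is (7d). For other $\ell$ it is redundant, because $H_{jp}^\ell\ge1$ and all times lie in $[0,\bar\zeta]$.

*Step 4: Part (ii).* Constraint (7d) implies (8). Conversely, given (8), label the completions as in Step 2 and put $t_{K+1}=\infty$. For a completion with label $p$, set $c_j^\ell=\min\{g_j(\ell),t_p\}$. These times are nonnegative, nondecreasing in $\ell$, and at most $g_j(\ell)$.

If $p\le K$, then $\ell\le m_{jp}$, and convexity gives $h_j(\ell)\le\max\{h_j(0),h_j(m_{jp})\}\le t_p$. Together with $h_j\le g_j$, this shows $c_j^\ell\ge h_j(\ell)$ for every label, so $x_j\in\mathbb X_j$. Finally,
$$
c_j^{m_{jp}}\le t_p\quad\text{and}\quad c_j^{m_{jp}+1}\ge\min\{g_j(m_{jp}+1),t_p\}.
$$
These inequalities and (8) give (7d). □

**Proof of Theorem 7.** We reduce from 3-SAT. Take a formula with $q$ clauses, fix a positive even integer $T$, and let $R=qT$.

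Class $i$ has one customer. Each literal has a class with $(R+q)T$ customers, and each variable has a *reserve* class with $RT/2$ customers. There are three kinds of servers:

- Each literal has $R$ servers that are eligible only for its class.
- Each variable has $R$ servers that are eligible for its two literal classes, its reserve class, and class $i$.
- Each clause has one server that is eligible for the classes of its literals and class $i$.

*Satisfiable formulas.* Fix a satisfying assignment and use unit service times. Plan the completions at times $1,\dots,T$ as follows.

- Servers of true literals use their own class throughout.
- Each clause server uses one of its true literals throughout.
- Servers of false literals use their own class through time $T/2$, and are unplanned afterward.
- Variable servers use their false literal through time $T/2$, and their reserve afterward.

The plan takes at most $(R+q)T$ customers from a true literal, $RT$ from a false literal, and $RT/2$ from a reserve. No customer of a false literal is planned after time $T/2$. By Lemma 1, $W_i\ge T+1$.

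*Unsatisfiable formulas.* Consider any scenario with service times at most one and clearing time $w>2$. Suppose that some customer for whom server $j$ is eligible is taken, by any server, at time $s$. Then every completion of $j$ before $s$ takes another customer. So there are fewer than $\bar\ell$ such completions, and the next occurs no earlier than $s$. It follows that there are at least $s-1$ of them, and that the last, if any, occurs no earlier than $s-1$.

Apply this with the $i$-customer and $s=w$. Every variable server takes at least $w-1$ customers outside class $i$. Every clause server takes a customer of one of its literals at a time no earlier than $w-1$. These literals, one per clause, must include a complementary pair, since otherwise they would define a satisfying assignment.

Apply the observation again to the $2R$ servers of this pair of literals. Each takes at least $w-2$ customers. Counting the customers in the three classes of the corresponding variable gives
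$$
2R(w-2)+R(w-1)\le2(R+q)T+RT/2.
$$
Since $qT=R$, this yields $w\le5T/6+7/3$. The bound also holds when $w\le2$, so $W_i\le5T/6+7/3$.

The ratio $(T+1)/(5T/6+7/3)$ tends to $6/5$ as $T\to\infty$, and for each fixed $T$ the instance has polynomial size. □

## References

Adan I, Weiss G (2014) A skill based parallel service system under FCFS-ALIS: Steady state, overloads, and abandonments. *Stochastic Systems* 4(1):250–299.

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, NJ).

Asinowski A, Keszegh B, Miltzow T (2016) Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Math.* 339(12):2919–2932. arXiv:1401.5354.

Bandi C, Bertsimas D, Youssef N (2015) Robust queueing theory. *Oper. Res.* 63(3):676–700.

Bandi C, Trichakis N, Vayanos P (2019) Robust multiclass queuing theory for wait time estimation in resource allocation systems. *Management Sci.* 65(1):152–187.

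Bertsimas D, Gamarnik D, Rikun AA (2011) Performance analysis of queueing networks via robust optimization. *Oper. Res.* 59(2):455–466.

Brown JR (1979) The sharing problem. *Oper. Res.* 27(2):324–340.

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5):1129–1146. arXiv:cs/0304026.

Gale D (1957) A theorem on flows in networks. *Pacific J. Math.* 7(2):1073–1082.

Lenstra HW Jr (1983) Integer programming with a fixed number of variables. *Math. Oper. Res.* 8(4):538–548.

Rahmattalabi A, Vayanos P, Dullerud K, Rice E (2022) Learning resource allocation policies from observational data with an application to homeless services delivery. *Proc. ACM Conf. Fairness, Accountability, Transparency.* arXiv:2201.10053.

Saban D, Sethuraman J (2015) The complexity of computing the random priority allocation matrix. *Math. Oper. Res.* 40(4):1005–1014.

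Vielma JP, Nemhauser GL (2011) Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Programming* 128:49–72.

Whitt W, You W (2018) Using robust queueing to expose the impact of dependence in single-server queues. *Oper. Res.* 66(1):184–199.

You W (2026) Robust queueing for single-server queues with abandonment. Preprint, arXiv:2603.00982.
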